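# Which strategies restrict the learning of r.e. languages? A dichotomy and an undecidability theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy for learning languages from positive data prescribes how a learner's conjectures must relate to one another and to the data. It is *nonrestrictive* if every identifiable collection of r.e. languages can be identified by a machine that obeys it. Jain and Sharma proved that dual weak monotonicity is nonrestrictive. The same question has been answered for many other strategies, one at a time.

The present paper treats all strategies given by a universal statement about which conjectures contain which data, and about inclusions between unions and intersections of conjectures. It is shown that no algorithm decides whether such a strategy is nonrestrictive. Moreover, there are infinitely many nonrestrictive strategies no two of which can be imposed together without loss.

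In contrast, a complete classification is obtained for *weak* strategies, which stop comparing a conjecture with later ones once the data have refuted it. A weak strategy that does not mention the target language is nonrestrictive if and only if one of two explicit normal forms obeys it. Hence the question is decidable for these strategies. For weak strategies that mention the target, the dichotomy holds over collections that omit the set of all numbers.

## 1 Introduction

In Gold's model [Gol67], a machine reads an enumeration of a language and from time to time announces a grammar. It succeeds if it eventually settles on a correct one. Nothing is demanded of the earlier conjectures, and much of the theory asks what can be demanded of them without losing learning power.

Angluin [Ang80] showed that power is lost by *conservative* machines, which keep a conjecture until the data refute it. Jantke [Jan91] and Wiehagen [Wie90] introduced strategies that proceed by generalization, and Kapur [Kap92] introduced their duals, which proceed by specialization. Jain and Sharma [JS98] determined how all of these compare on r.e. languages; see also Kinber and Stephan [KS95]. Exactly one of them, dual weak monotonicity, turned out to cost nothing.

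Later work enlarged the list. Baliga, Case, Merkle, Stephan and Wiehagen [BCMSW08] proved that decisiveness, a strategy from [OSW82], is restrictive, while non-U-shapedness is not. Carlucci, Jain, Kinber and Stephan [CJKS06] settled several variants. Kötzing and Palenta [KP16] gave a complete map of nine strategies, and further maps appear in [KS16, DK20]. There are also general tools, namely canonical witnesses for separations [CK10] and normal forms that preserve any delayable strategy [KP16]. These tools leave each new strategy to be settled by its own argument.

The present paper asks whether all such questions can be settled at once. We use the vocabulary in which the strategies of [JS98] are written: the order of the conjectures, containment of data in a conjecture, and inclusions between unions and intersections of conjectures. The answer depends on the distinction behind Jantke's notion of weak monotonicity.

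**Weak strategies.** These compare conjectures only while they are unrefuted. A simulation that finds one of its conjectures unreliable can *cut* it off at a finite set, or *flood* it with all numbers. We prove that no third method achieves anything more: a weak strategy not mentioning the target is nonrestrictive exactly when it permits everything that cutting can produce, or everything that flooding can produce (Theorem 10). This is a finite test. The nonrestrictiveness of dual weak monotonicity and the restrictiveness of decisiveness are both instances. It also follows that dual weak monotonicity can be added without loss to every nonrestrictive strategy of this kind.

**Arbitrary strategies.** Once refuted conjectures may be compared with later ones, nonrestrictiveness is undecidable (Theorem 12), and no finite list of normal forms accounts for it (Corollary 13). Thus no algorithm extends the maps of [JS98, KP16] to all strategies in their vocabulary.

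The undecidability does not come from the logic alone. Universal statements are inherited by subsequences, so logical implication between two strategies can be checked on finitely many Venn diagrams. It comes instead from the unavoidability of overgeneralization. A machine can be forced to abandon unrefuted conjectures again and again, each issued while the preceding one is still unrefuted. This yields a successor relation, and pairs of such conjectures index the cells of a grid. A strategy can then require the machine to write a tiling on this grid. Conversely, a new simulation shows that any recursive tiling can be written without losing learning power.

Section 2 fixes notation and collects preliminary facts. Section 3 defines the strategies. Section 4 contains the results and their proofs.

## 2 Preliminaries

### 2.1 Notation

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, $\subset$ is proper inclusion, and $K$ is the halting problem. Intervals such as $[0,t]$ and $[0,m)$ are intervals of $N$. We fix a recursive bijection $\langle\cdot,\cdot,\cdot\rangle$ from $N^3$ to $N$.

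We fix an acceptable programming system $\varphi$ and call $i$ a *grammar* for $W_i$, the domain of $\varphi_i$. The set $W_{i,t}\subseteq[0,t]$ is the part of $W_i$ enumerated by time $t$. Each finite set has a *canonical grammar*, computable from a list of its elements. For $L\ne N$, let $\mathrm{gap}(L)=\min(N-L)$.

### 2.2 Language Learning

The letters $\sigma,\tau,\rho$ range over finite sequences from $N\cup\{\#\}$, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. We order these sequences by a fixed effective coding. The *content* of a sequence is the set of numbers in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its initial segment of length $n$.

A *machine* $\mathbf M$ is a total computable map from finite sequences to $N\cup\{\bot\}$. The output $\bot$ means "no conjecture yet" and cannot follow a grammar. Under our coding every machine is some $\varphi_e$.

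**Definition 1** [Gol67] $\mathbf M$ *identifies* $L$ if on every text for $L$ its outputs converge to a grammar for $L$. It identifies a collection if it identifies every member. $\mathbf{TxtEx}$ is the set of collections identified by some machine.

A sequence $\sigma$ with content in $L$ is a *locking sequence* for $\mathbf M$ on $L$ if $W_{\mathbf M(\sigma)}=L$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every $\tau\supseteq\sigma$ with content in $L$.

**Lemma 1** [BB75] *If $\mathbf M$ identifies $L$, then every sequence with content in $L$ extends to a locking sequence for $\mathbf M$ on $L$.*

The next lemma supplies the collections used in our diagonalizations.

**Lemma 2** *Suppose that a finite set $B_m$, given as a list, and a grammar $p_m$ can be computed from $m$ with oracle $K$. Then*
$$\{L\neq N \mid L\subseteq B_{\mathrm{gap}(L)}\ \text{ or }\ L=W_{p_{\mathrm{gap}(L)}}\}\in\mathbf{TxtEx}.$$

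PROOF. By the limit lemma, $(B_m,p_m)$ has a recursive approximation. On input $\sigma$ with content $D$, let $(B,p)$ be the $|\sigma|$-th approximation for $m=\mathrm{gap}(D)$. Output the canonical grammar for $D$ if $D\subseteq B$, and output $p$ otherwise.

On a text for a member $L$, the value $m$ converges to $\mathrm{gap}(L)$, and then $(B,p)$ converges to $(B_m,p_m)$. If $L\subseteq B_m$, the outputs converge to the canonical grammar for $L$. Otherwise they converge to $p_m$, which is then a grammar for $L$. ∎

Finally, a *domino system* is a finite set of tiles with two relations, specifying which tile may stand to the right of which, and which below which. A *tiling* is an assignment of tiles to $\mathbb Z^2$ that respects these relations. It is *periodic* if it has both a horizontal and a vertical period. By compactness, a system that tiles arbitrarily large squares has a tiling. We use the following strengthening of Berger's theorem [Ber66].

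**Lemma 3** [GK72] *No recursive set contains every domino system that has a periodic tiling and excludes every domino system that has no tiling.*

## 3 Strategies

### 3.1 Histories and Strategies

**Definition 2** A *history* is a nonempty finite sequence $(D_1,H_1),\dots,(D_k,H_k)$ of pairs of subsets of $N$, where $D_1\subseteq\dots\subseteq D_k$ are finite. We call $D_i$ the *data* and $H_i$ the *conjecture* at *position* $i$.

(a) Position $j$ *refutes* position $i<j$ if $D_j\not\subseteq H_i$. All positions after $j$ then refute $i$ too.

(b) The history is *consistent* if $D_i\subseteq H_i$ for every $i$.

(c) A *subhistory* is a subsequence that retains the last pair.

The *history of $\mathbf M$* on a finite sequence, or on a text on which it converges, has one position for each moment at which $\mathbf M$ outputs its first grammar or changes its grammar. Here $D_i$ is the content read up to that moment, and $H_i$ is the language of the new grammar. If $\mathbf M$ identifies $L$, then its last conjecture on a text for $L$ is $L$.

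**Definition 3** A *strategy* is a Boolean combination of statements of the forms
$$x<y,\qquad D_y\subseteq H_x,\qquad U\subseteq V.$$
Here $x$ and $y$ are variables for positions or the constant $\mathit{last}$, and $U,V$ are built from symbols $H_x$ by $\cup$ and $\cap$. We write $L$ for $H_{\mathit{last}}$. A strategy is *target-free* if it does not use $\mathit{last}$. A history *obeys* a strategy if the strategy is true in it for all values of the variables.

If a history obeys a strategy, so does each of its subhistories.

**Definition 4** Let $\mathbf S$ be a strategy.

(a) $\mathbf M$ *obeys $\mathbf S$ on* a collection $\mathcal L$ that it identifies if its history on every text for a member of $\mathcal L$ obeys $\mathbf S$. If there is such a machine, $\mathcal L$ is *$\mathbf S$-identifiable*.

(b) $\mathbf S$ is *nonrestrictive* if every $\mathcal L\in\mathbf{TxtEx}$ is $\mathbf S$-identifiable, and *restrictive* otherwise.

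(c) Finitely many strategies are *compatible* if their conjunction is nonrestrictive.

Part (a) is the class version of a strategy in the sense of [JS98]. For target-free $\mathbf S$, we say that $\mathbf M$ obeys $\mathbf S$ *globally* if all its histories on finite sequences do.

For example, strong monotonicity, monotonicity and dual monotonicity require, for $i<j$, that $H_i\subseteq H_j$, that $H_i\cap L\subseteq H_j$, and that $H_j\subseteq H_i\cup L$, respectively. Figure 1 gives more examples. The usual definitions of these strategies quantify over all moments, but it suffices to check them at the moments recorded in the history.

### 3.2 Weak Strategies

**Definition 5** The *guard* of an inclusion $U\subseteq V$ says that $D_y\subseteq H_x$ whenever $H_x$ and $H_y$ occur in the inclusion and $x<y$. A strategy is *guarded* if it is a Boolean combination of statements $x<y$, statements $D_y\subseteq H_x$, and conjunctions of an inclusion with its guard. A strategy is *weak* if it is equivalent to a guarded one on consistent histories.

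In a consistent history, $H_j\subseteq H_i$ with $i<j$ implies its own guard. Weak strategies may therefore speak freely of specialization and of equality between conjectures. All strategies in Figure 1 are weak.

We next describe the two normal forms.

**Definition 6**

(a) A consistent history is *cutting* if it can be divided into consecutive blocks with the following properties, where the first position of a block is called its *head*.

- The conjecture at the head contains the other conjectures of its block. The containment is proper, except perhaps for the last of them.
- Each head is refuted by the next head, and each other position by the next position, whenever these exist.

The *word* of the history has $\mathsf h$ at each head, $\mathsf s$ at each proper subset of the head's conjecture, and $\mathsf r$ at each return to it. The *cutting words* are thus the nonempty concatenations of blocks $\mathsf{hs}^a$ and $\mathsf{hs}^a\mathsf r$, with $a\geq0$.

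(b) A consistent history is *flooding* if every position other than the last either has conjecture $N$ or is refuted by the next position. Its *word* has $\mathsf a$ where the conjecture is $N$ and $\mathsf g$ elsewhere. The *flooding words* are the nonempty words over $\{\mathsf a,\mathsf g\}$.

A strategy *permits* a word if all histories with that word obey it, and *forbids* it if none does.

**Proposition 4** *Let $\mathbf S$ be weak.*

*(a) $\mathbf S$ either permits or forbids each cutting word and each flooding word.*

*(b) One can decide from $\mathbf S$ whether it permits all cutting words, and whether it permits all flooding words ending in $\mathsf g$.*

PROOF. (a) We may assume that $\mathbf S$ is guarded. For $j\le i$, consistency gives $D_j\subseteq H_i$. For $i<j$, we have $D_j\subseteq H_i$ exactly when $i$ is the head of the block of $j$ in the cutting case, and exactly when $i$ carries $\mathsf a$ in the flooding case. When this holds, $H_j\subseteq H_i$, with equality exactly when $j$ carries $\mathsf r$ or $\mathsf a$.

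So the word determines every guard. If a guard holds, the conjectures in its inclusion form a chain whose order and equalities are determined by the word. The truth of the inclusion is then determined as well.

(b) Every word has an explicit history. Let $D_i=\{1,\dots,i\}$. Put $H_i=D_i$ at the letters $\mathsf s,\mathsf r,\mathsf g$, and $H_i=N$ at $\mathsf a$. At the head of a block ending at $j$, put $D_j$ if $j$ carries $\mathsf r$, and $D_j\cup\{0\}$ otherwise. We can evaluate $\mathbf S$ on this history.

Subhistories of flooding histories are flooding and have the same last letter. Subhistories of cutting histories are cutting: if a head is deleted, each remaining position of its block becomes a block by itself. Hence, if $\mathbf S$ has $r$ variables, only words of length at most $r+1$ need be tested. ∎

### 3.3 Window Strategies

The following strategies will be used to prove undecidability.

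Call a position $i$ *rash* if $D_j\subseteq H_i$ for some $j>i$. This means that its grammar was abandoned without being refuted. A *path* is a sequence of positions $z_1<\dots<z_n$ with $D_{z_{a+1}}\subseteq H_{z_a}$ for all $a<n$. Every position of a path except possibly the last is rash.

Let $\mathcal A$ be a set of $w\times w$ matrices over $\{0,1\}$, called *windows*. A finite or infinite matrix is *$\mathcal A$-legal* if all its $w\times w$ submatrices with consecutive rows and columns belong to $\mathcal A$.

**Definition 7** The strategy $\mathbf S_{\mathcal A}$ is the conjunction of two conditions.

(R1) If $i<j$ are rash, then $H_i\not\subseteq H_j$.

(R2) Let $x_1<\dots<x_{w+1}$ and $y_0<\dots<y_{w+1}$ be paths with $x_w<y_0$. Then $\mathcal A$ contains the matrix whose entry $(a,b)$, for $1\le a,b\le w$, is $1$ exactly when
$$H_{x_a}\cap H_{y_b}\not\subseteq H_{y_{b-1}}.$$

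Rashness occurs only in the premise of (R1), so its witnesses become universally quantified variables. Thus $\mathbf S_{\mathcal A}$ is a target-free strategy, computable from $\mathcal A$. Every conservative machine obeys it vacuously.

## 4 Results

The main results are the dichotomy (Theorem 10) and the undecidability theorem (Theorem 12). Figure 1 shows how the dichotomy applies to familiar strategies.

| Strategy | Condition, for $i<j<k$ | Forbidden cutting word | Forbidden flooding word ending in $\mathsf g$ |
|---|---|---|---|
| dual-strong-monotonic | $H_j\subseteq H_i$ | $\mathsf{hh}$ | $\mathsf{gg}$ |
| conservative | $D_j\not\subseteq H_i$ | $\mathsf{hs}$ | $\mathsf{ag}$ |
| weak-monotonic | $D_j\subseteq H_i\Rightarrow H_i\subseteq H_j$ | $\mathsf{hs}$ | $\mathsf{ag}$ |
| cautious | $\neg(H_j\subset H_i)$ | $\mathsf{hs}$ | $\mathsf{ag}$ |
| decisive | $H_i=H_k\Rightarrow H_j=H_i$ | $\mathsf{hsr}$ | $\mathsf{agag}$ |
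| no return to a wrong conjecture | $H_i=H_k\neq L\Rightarrow H_j=H_i$ | $\mathsf{hsrh}$ | $\mathsf{agag}$ |
| no return to an overgeneralization | $H_i=H_k\supset L\Rightarrow H_j=H_i$ | none | $\mathsf{agag}$ |
| non-U-shaped | $H_i=L\Rightarrow H_j=L$ | $\mathsf{hsr}$ | none |
| dual-weak-monotonic | $D_j\subseteq H_i\Rightarrow H_j\subseteq H_i$ | none | none |

*Fig. 1: Each condition is quantified over the variables it contains. Two forbidden words make a strategy restrictive. With no forbidden cutting word it is nonrestrictive. With "none" in the last column it loses no collection that omits $N$.*

We begin with two diagonalizations. The first shows that no machine escapes both normal forms.

**Theorem 5** *There is an $\mathcal L_1\in\mathbf{TxtEx}$, with $N\notin\mathcal L_1$, that has the following property. Let $u$ be a cutting word, let $v$ be a flooding word ending in $\mathsf g$, and let $\mathbf M$ identify $\mathcal L_1$. Then on some text for a member of $\mathcal L_1$, the history of $\mathbf M$ has a subhistory with word $u$ or word $v$.*

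PROOF. We obtain $\mathcal L_1$ from Lemma 2 and arrange the following.

> $(*)$ If $\mathbf M$ identifies $\mathcal L_1$, then for every $\sigma$ and $n\ge1$ there are $\tau\supseteq\sigma$ and finite sets $C_1,\dots,C_n\in\mathcal L_1$ such that
> $$\mathrm{content}(\tau)=C_1\subset\dots\subset C_n\subset W_{\mathbf M(\tau)}\quad\text{and}\quad W_{\mathbf M(\tau)}\in\mathcal L_1\cup\{N\}.$$

The *requirements* are the triples $(e,\sigma,n)$ with $n\geq1$, ordered by their codes. A requirement is at any moment *idle*, *finished*, or *waiting* with some grammar. Initially all are idle. Stage $m$ uses oracle $K$ to define $B_m$ and $p_m$. Unless stated otherwise, $B_m=\emptyset$ and $p_m$ is a grammar for $N$.

*Case 1: some requirement is waiting with a grammar $p$ such that $m\notin W_p$.* The least such requirement becomes finished, and its grammar is taken as $p_m$. All other such requirements become idle.

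*Case 2: otherwise.* Let $(e,\sigma,n)$ be the least idle requirement. If $\mathrm{content}(\sigma)\not\subseteq[0,m)$, do nothing. Otherwise the requirement *acts*. Ask $K$ whether there are $\tau\supseteq\sigma$ and finite sets with
$$[0,m)\subseteq\mathrm{content}(\tau)=C_1\subset\dots\subset C_n\subset W_{\varphi_e(\tau)},\qquad m\notin C_n.$$

- If not, let $p_m$ be a grammar for $N-\{m\}$. The requirement becomes finished.
- If so, find them, and put $B_m=C_n$ and $p_m=\varphi_e(\tau)$. The requirement becomes finished if $m\notin W_{p_m}$, and waits with $p_m$ otherwise.

This completes the construction. A requirement becomes idle again only when a smaller one finishes, so it changes state finitely often.

No requirement ends up idle. Otherwise take the least one that does. From some stage on it is the least idle requirement, so no other requirement acts. Case 1 then occurs only finitely often, since it reduces the number of waiting requirements. The requirement would therefore act after it had become permanently idle, a contradiction.

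Now let $\mathbf M=\varphi_e$ identify $\mathcal L_1$, and let $m$ be the last stage at which $(e,\sigma,n)$ acts. A negative answer would put $N-\{m\}$ into $\mathcal L_1$. But a locking sequence for this language that extends $\sigma$ and contains $[0,m)$ yields a positive answer. So the answer is positive. Each $C_a$ has gap $m$ and lies in $B_m$, and hence belongs to $\mathcal L_1$.

Let $p=\mathbf M(\tau)$. Whenever the requirement is still waiting at the start of a stage $m'$, we have $[0,m')\subseteq W_p$. If it waits forever, then $W_p=N$. If it finishes at stage $m'\geq m$, then $\mathrm{gap}(W_p)=m'$ and $p_{m'}=p$, so $W_p\in\mathcal L_1$. This proves $(*)$.

Let $n\ge\max(|u|,|v|)$. We build an input for $\mathbf M$ in $2n$ rounds and *mark* some of its initial segments. A round begins by applying $(*)$ to the sequence built so far. It extends that sequence to $\tau$ and marks $\tau$. Put $P=W_{\mathbf M(\tau)}$. The round then goes through the list $C_1,\dots,C_n$, followed by $P$ if $P\neq N$. For each language $\Lambda$ in the list it does the following.

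1. Extend the current sequence to a locking sequence for $\mathbf M$ on $\Lambda$, and mark it.
2. Append a number outside $\Lambda$, taken from the next language of the list if there is one.

The conjecture at each marked sequence contains the content of that sequence. Consecutive marked sequences have different conjectures. Indeed $P\neq C_1$, and the number appended in step 2 lies in the next marked conjecture but not in $\Lambda$.

Associate with each marked sequence the position at which its current grammar was issued. Each such position arises strictly after the preceding marked sequence has been read. Consequently these positions form a consistent history, and each position belonging to a locking sequence is refuted by the next marked position.

Any selection of marked positions that ends at one of the locking sequences is a subhistory of $\mathbf M$ on a text for a member of $\mathcal L_1$. To see this, stop at that locking sequence and continue with a text for its language.

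Suppose at least $n$ rounds have $P=N$. Use one such round for each letter of $v$, selecting the position of $\tau$ for $\mathsf a$ and that of $C_1$ for $\mathsf g$. This gives the word $v$.

Otherwise at least $n$ rounds have $P\neq N$. Use one such round for each block of $u$. For a block consisting of $\mathsf h$ alone, select the position of $C_1$. For any other block $\mathsf{hs}^a$ or $\mathsf{hs}^a\mathsf r$, select those of $\tau,C_1,\dots,C_a$, and in the latter case also that of the locking sequence for $P$. Since $P$ is refuted by the first marked position of the next round, this gives the word $u$. ∎

The second diagonalization forces long paths.

**Theorem 6** *There is an $\mathcal L_2\in\mathbf{TxtEx}$ such that, if $\mathbf M$ identifies $\mathcal L_2$ and obeys* (R1) *on it, then the histories of $\mathbf M$ on texts for members of $\mathcal L_2$ contain arbitrarily long paths.*

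PROOF. Again we use Lemma 2. Assign recursively to each triple $(e,\sigma,n)$ with $n\ge1$ a number $m$ exceeding every number in $\sigma$, so that $m$ increases strictly with the code of the triple. For unassigned $m$, let $B_m=\emptyset$ and let $p_m$ be a grammar for $N$.

For $m$ assigned to $(e,\sigma,n)$, let $\rho_0$ be $\sigma$ followed by $0,\dots,m-1$, and let $X_0=N-\{m\}$. Given $\rho_a$ and a grammar for $X_a$, with $a<n$, ask $K$ whether there is a $\tau\supseteq\rho_a$ such that

(i) $\mathrm{content}(\tau)\subset X_a\cap W_{\varphi_e(\tau)}$, and

(ii) if $a>0$, then $\varphi_e$ changes its output somewhere between $\rho_a$ and $\tau$.

If so, find one, and put $\rho_{a+1}=\tau$ and $X_{a+1}=W_{\varphi_e(\tau)}-\{m\}$. Stop when the answer is negative or $a=n$. For the final $a$, let $B_m=\mathrm{content}(\rho_a)$ and let $p_m$ be a grammar for $X_a$. Both $B_m$ and $X_a$ have gap $m$, so both belong to $\mathcal L_2$.

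Let $\mathbf M=\varphi_e$ identify $\mathcal L_2$, and let $a$ be the final index for $(e,\sigma,n)$. We claim that if $a<n$, then $X_a$ is finite. Suppose it is infinite. If $a>0$, extend $\rho_a$ by $\#$'s until $\mathbf M$ conjectures $B_m$. This is a change of output, because $B_m\subset W_{\mathbf M(\rho_a)}$ by (i). Then, whether or not $a>0$, extend further to a locking sequence for $X_a$. The result satisfies (i) and (ii), a contradiction. This proves the claim, and it shows that always $a\ge1$.

Consider the text $\rho_a\#\#\cdots$ for $B_m$. For $1\le b\le a$, let $z_b$ be the position at which the grammar current at $\rho_b$ was issued. Let $z_{a+1}$ be the last position. These positions increase strictly, by (ii) and because $H_{z_a}\ne B_m$. For $b<a$,
$$D_{z_{b+1}}\subseteq\mathrm{content}(\rho_{b+1})\subseteq X_b\subseteq H_{z_b}.$$
Also $D_{z_{a+1}}\subseteq B_m\subseteq H_{z_a}$. So $z_1,\dots,z_{a+1}$ is a path.

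It remains to show that $a=n$ when $\mathbf M$ obeys (R1). Otherwise $H_{z_a}\subseteq X_a\cup\{m\}$ is finite. Let $\sigma'$ consist of an initial segment of the above text that reaches position $z_{a+1}$, followed by the elements of $H_{z_a}$. Apply the preceding paragraph to $(e,\sigma',1)$. It gives a text extending $\sigma'$, for a member of $\mathcal L_2$, with a rash position $j>z_a$ such that $H_j\supseteq\mathrm{content}(\sigma')\supseteq H_{z_a}$. Since $z_a$ is rash as well, (R1) fails. ∎

We turn to the simulations. All three use one procedure, which develops the procedure Proc of [JS98].

Fix a machine $\mathbf M$. We may assume that it never outputs $\bot$. A finite set $F$ *rejects $\sigma$ by time $t$* if there is a $\tau\supseteq\sigma$ with
$$|\tau|\le t,\qquad \mathrm{content}(\tau)\subseteq F\cap[0,t],\qquad \mathbf M(\tau)\ne\mathbf M(\sigma).$$
This relation is decidable, and it is preserved when $F$ or $t$ grows.

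A *trial* is a grammar with five parameters: a sequence $\sigma$, a finite set $D$, a starting time $n$, a recursive set $Z\supseteq D$, and uniformly recursive sets $Y(t)$.

```
Begin {Trial(σ, D, n, Z, Y)}
    Enumerate F_n = D.
    for t = n+1, n+2, ... do
        Let F_t = D ∪ (W_{M(σ),t} ∩ Z).
        if F_t rejects σ by time t
        then enumerate Y(t) and nothing more  (the trial "fails at time t")
        else enumerate F_t
        endif
    endfor
End
```

The *body* of a trial is the union of the sets $F_t$ that it enumerates. If it fails at time $t$, its *tail* is $Y(t)$. Call the trial *high* if $Y(t)\cap[0,t]=\emptyset$ for every $t$.

The simulating machine $\mathbf M'$ is as follows. Positions and conjectures refer to its own history.

```
Begin {M'(T[n])}
    Let D = content(T[n]).
1.  if the previous output is a trial, with parameters σ and Z, such that
        it has not failed by time n,
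        D does not reject σ by time n, and
        D ∩ [0,n] ⊆ Z
    then repeat the previous output
    else
2.      If the previous output is a trial that has failed by time n,
            declare its position "spoiled".
3.      Let A be the set of spoiled positions i with D ⊆ H_i.
        Let Z be the intersection of the H_i for i in A  (Z = N if A is empty).
4.      if Z is finite
        then output the canonical grammar for D
5.      else let σ be the least sequence with content(σ) ⊆ D
                that D does not reject by time n;
             choose Y and output Trial(σ, D, n, Z, Y)
        endif
    endif
End
```

The sequence in step 5 exists, since no sequence longer than $n$ is rejected by time $n$. By padding, each new trial differs from all earlier outputs and from all canonical grammars. A spoiled conjecture is the union of a known finite body and a known recursive tail, so step 3 is effective. Each application will specify $Y$ and show that the test in step 4 is effective.

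**Lemma 7**

*(a) All histories of $\mathbf M'$ are consistent. The body of a trial lies in its set $Z$. If the trial fails at time $t$, the body also lies in $D\cup[0,t]$.*

*(b) Suppose position $i$ is neither spoiled nor last. If its grammar is canonical, a high trial, or a trial that never fails, then $i+1$ refutes $i$.*

*(c) $\mathbf M'$ identifies every language that $\mathbf M$ identifies.*

PROOF. Part (a) is immediate.

(b) A canonical grammar for $D$ is replaced only when the data grow beyond $D$, and it is then refuted.

Now let the trial at position $i$ be abandoned at time $n'$ without having failed by then. Put $E=D_{i+1}\cap[0,n']$. We show that $E$ is not contained in the body. This is clear if $E\not\subseteq Z$. Otherwise $E$ rejects $\sigma$ by time $n'$. If the body contained $E$, the trial would enumerate some $F_t\supseteq E$ with $t\geq n'$. But this $F_t$ rejects $\sigma$ by time $t$, so it is not enumerated.

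Thus some element of $E$ lies outside the body. A high trial that fails after time $n'$ adds no element of $E$, so the assertion follows.

(c) Let $T$ be a text for a language $L$ identified by $\mathbf M$. Call $\sigma$ *good* if its content lies in $L$ and no finite subset of $L$ ever rejects it. Good sequences exist by Lemma 1. If $\sigma$ is good, then $\mathbf M$ converges to $\mathbf M(\sigma)$ on texts for $L$ extending $\sigma$, so $W_{\mathbf M(\sigma)}=L$.

From some time on, the sequence described in step 5 is the least good sequence. A trial started after that time has $F_t\subseteq L$ for all $t$, and so never fails. Hence only finitely many positions are ever spoiled. From some later time $n_0$ on, the set $A$ described in step 3 is constant and consists of the spoiled positions whose conjectures contain $L$.

Suppose some trial is repeated forever. By step 1 it never fails, its $\sigma$ is good, and its $Z$ contains $L$. So it enumerates $D\cup(L\cap Z)=L$.

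Suppose no trial is repeated forever. Then steps 2–5 are reached after time $n_0$, with $Z\supseteq L$. If $Z$ were infinite, the trial started then would be repeated forever. So $Z$ and $L$ are finite. From then on $\mathbf M'$ outputs the canonical grammar for the data, and it converges to the one for $L$. ∎

**Theorem 8** *From $\mathbf M$ one can effectively obtain two machines, each identifying every language that $\mathbf M$ identifies, such that all histories of the first are cutting and all histories of the second are flooding.*

PROOF. For the first machine take $Y(t)=\emptyset$. Spoiled conjectures are finite, so $Z$ is finite exactly when $A\neq\emptyset$. Let a block consist of a trial and the canonical grammars that follow it before the next trial.

When a trial is started, all earlier positions are refuted: the spoiled ones because $A=\emptyset$, and the others by Lemma 7(b). Hence, when a canonical grammar is issued, the only member of $A$ is the current head. The canonical conjectures of a block are therefore subsets of the head's conjecture. They increase strictly, so only the last can equal it. Each is refuted by the next position, by Lemma 7(b). The history is cutting.

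For the second machine take $Y(t)=N$. Then $Z=N$ always. A trial that ever fails enumerates $N$. Any other trial is refuted by the next position, if there is one, by Lemma 7(b). The history is flooding.

Lemma 7(c) applies to both machines. ∎

The third simulation writes a prescribed matrix into the tails.

**Theorem 9** *If there is a recursive $\mathcal A$-legal matrix $\beta:N\times N\to\{0,1\}$, then $\mathbf S_{\mathcal A}$ is nonrestrictive. Indeed, every identifiable collection is identified by a machine that obeys $\mathbf S_{\mathcal A}$ globally.*

PROOF. In step 4 use the test "$A$ has at least two members". We check below that this is equivalent to the finiteness of $Z$.

When a trial is started at position $j$, the set $A$ therefore has at most one member. If $A=\{k\}$, call $k$ the *parent* of $j$ and put $d_j=d_k+1$. In this case the trial has $Z=H_k$. If $A=\emptyset$, put $d_j=0$.

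For $i\le j$ let $\Gamma_{i,j}=\{\langle i,j,x\rangle\mid x\in N\}$. These sets are infinite and pairwise disjoint. For the trial at position $j$, define
$$V_j=\bigcup_{l\ge j}\Gamma_{j,l}\ \cup\ \bigcup\{\Gamma_{i,j}\mid i<j\text{ is spoiled, } i\text{ is not the parent of }j,\ \beta(d_i,d_j)=1\},$$
and let $Y(t)=V_j-[0,t]$. This choice is effective when the trial is started, and the trial is high. We record four facts.

1. Every rash position is spoiled. This follows from Lemma 7(b).
2. If $j$ is spoiled, then $H_j$ and $V_j$ differ finitely.
3. If $i<j$ are spoiled and $D_j\subseteq H_i$, then $i$ is the parent of $j$. Indeed, $i$ was declared spoiled when it was abandoned, so it belonged to $A$ when $j$ was started.
4. Let $i<j$ be spoiled. Then $V_i\cap V_j=\Gamma_{i,j}$ if $i$ is not the parent of $j$ and $\beta(d_i,d_j)=1$. Otherwise $V_i\cap V_j=\emptyset$.

If $A$ contains two positions $i<j$, then $D_j\subseteq H_i$. Facts 2–4 show that $H_i\cap H_j$ is finite, and hence so is $Z$. If $A$ has at most one member, then $Z$ is infinite by fact 2. So our test is the one prescribed in step 4, and Lemma 7(c) applies.

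We verify (R1). Rash positions $i<j$ are spoiled. The set $\Gamma_{i,i}$ lies in $V_i$ and is disjoint from $V_j$. By fact 2, $H_i\not\subseteq H_j$.

For (R2), let $i<k<j$ be spoiled, with $k$ the parent of $j$. We claim that
$$H_i\cap H_j\not\subseteq H_k\iff\beta(d_i,d_j)=1.\tag{1}$$
If $\beta(d_i,d_j)=1$, then $\Gamma_{i,j}$ lies in $V_i\cap V_j$ and is disjoint from $V_k$. Fact 2 gives the left side.

Suppose $\beta(d_i,d_j)=0$, and let $x\in H_i\cap H_j$. If $x$ is in the body of $j$, then $x\in H_k$ by Lemma 7(a). Otherwise $x$ is in the tail of $j$. The tails of $i$ and $j$ are disjoint by fact 4, so $x$ is in the body of $i$. Let $t_i<t_j$ be the two failure times. Then $x>t_j$, while the body of $i$ lies in $D_i\cup[0,t_i]$. Hence $x\in D_i\subseteq D_k\subseteq H_k$. This proves (1).

Now take two paths as in (R2). The positions $x_1,\dots,x_w$ and $y_0,\dots,y_w$ are rash, and hence spoiled. By fact 3, in each of these two lists every position is the parent of the next. By (1), entry $(a,b)$ of the matrix in (R2) is
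$$\beta(d_{x_1}+a-1,\ d_{y_1}+b-1).$$
This matrix is a window of $\beta$, so it belongs to $\mathcal A$. The verification of (R1) and (R2) used no assumption about the input. ∎

We can now prove the dichotomy.

**Theorem 10** *For a weak strategy $\mathbf S$, the following are equivalent.*

*(a) Every $\mathcal L\in\mathbf{TxtEx}$ with $N\notin\mathcal L$ is $\mathbf S$-identifiable.*

*(b) $\mathcal L_1$ is $\mathbf S$-identifiable.*

*(c) $\mathbf S$ permits all cutting words, or permits all flooding words ending in $\mathsf g$.*

*These conditions are decidable from $\mathbf S$. If $\mathbf S$ is target-free, they hold if and only if $\mathbf S$ is nonrestrictive.*

PROOF. Clearly (a) implies (b).

If (c) fails, then by Proposition 4(a) the strategy forbids some cutting word and some flooding word ending in $\mathsf g$. By Theorem 5, every machine identifying $\mathcal L_1$ has a subhistory, and hence a history, that violates $\mathbf S$. So (b) fails.

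Condition (c) implies (a) by Theorem 8, because a flooding history whose last conjecture is not $N$ ends in $\mathsf g$. Decidability is Proposition 4(b).

Finally, let $\mathbf S$ be target-free. If a history obeys $\mathbf S$, so do its initial segments. Every flooding word $v$ is an initial segment of $v\mathsf g$. So (c) says that $\mathbf S$ permits all cutting words or all flooding words, and Theorem 8 then shows that $\mathbf S$ is nonrestrictive. Conversely, a nonrestrictive strategy satisfies (a). ∎

**Corollary 11** *Among target-free weak strategies the following hold.*

*(a) If $\mathbf S$ is nonrestrictive, then every machine can be effectively converted into one that identifies at least the same languages and globally obeys both $\mathbf S$ and dual weak monotonicity.*

*(b) Finitely many nonrestrictive strategies are compatible whenever every two of them are.*

*(c) There are two nonrestrictive strategies that are not compatible.*

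PROOF. (a) One of the two conversions of Theorem 8 yields machines that globally obey $\mathbf S$. Both cutting and flooding histories are dual-weak-monotonic.

(b) If the conjunction is restrictive, then one conjunct forbids a cutting word and one forbids a flooding word ending in $\mathsf g$. These two are not compatible.

(c) For $i<j<k$, consider
$$D_j\subseteq H_i\Rightarrow D_k\subseteq H_i\qquad\text{and}\qquad\neg(D_k\subseteq H_i\wedge D_k\subseteq H_j).$$
The first permits all flooding words but forbids $\mathsf{hsh}$. The second permits all cutting words but forbids $\mathsf{aag}$. ∎

Outside the weak strategies there is no effective classification.

**Theorem 12** *It is undecidable whether a given strategy is nonrestrictive. This holds even for target-free strategies in which every inclusion between conjectures has the form $H_x\cap H_y\subseteq H_z$. It also holds if machines are required to obey the strategy globally.*

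PROOF. The strategies $\mathbf S_{\mathcal A}$ have the stated form, since $H_i=H_i\cap H_i$. We first show the following.

> $(**)$ If $\mathbf M$ identifies $\mathcal L_2$ and obeys (R1) on it, then for each $n$ there is an $n\times n$ matrix that is $\mathcal A$-legal for every $\mathcal A$ such that $\mathbf M$ obeys $\mathbf S_{\mathcal A}$ on $\mathcal L_2$.

By Theorem 6, some history of $\mathbf M$ on a text for a member of $\mathcal L_2$ contains a path $z_1<\dots<z_{2n+2}$. For $1\le a,b\le n$, let entry $(a,b)$ be $1$ exactly when
$$H_{z_a}\cap H_{z_{n+1+b}}\not\subseteq H_{z_{n+b}}.$$
The window with rows $a_0+1,\dots,a_0+w$ and columns $b_0+1,\dots,b_0+w$ is the matrix of (R2) for $x_a=z_{a_0+a}$ and $y_b=z_{n+1+b_0+b}$. This proves $(**)$.

Now take a domino system with tiles $1,\dots,c$, and put $q=c+4$. The *code* of tile $t$ is the $q\times q$ matrix, indexed from $0$, with ones exactly at
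$$(0,0),\ (0,1),\ (1,0),\ (1,1),\ (t+2,t+2).$$
Let $\mathcal A$ consist of the $2q\times2q$ windows with the following two properties.

- The window contains a code as a submatrix with consecutive rows and columns.
- If its upper left quarter is the code of a tile $t$, then its upper right and lower left quarters are codes of tiles that may stand to the right of $t$ and below $t$, respectively.

The set $\mathcal A$ is computable from the domino system.

Suppose the system has a periodic tiling. Replacing each tile in a quadrant by its code gives a recursive matrix $\beta$. In $\beta$, a $2\times2$ square of ones occurs only at the upper left corner of a substituted code. So codes occur only where they were substituted, and every window has both properties. By Theorem 9, $\mathbf S_{\mathcal A}$ is nonrestrictive, even when imposed globally.

Suppose $\mathcal L_2$ is $\mathbf S_{\mathcal A}$-identifiable. By $(**)$, for each $k$ there is an $\mathcal A$-legal matrix of side $(k+3)q$. Its upper left window contains a code. Starting from this code and repeatedly applying the second property gives a correctly tiled $k\times k$ square. Hence the system has a tiling.

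Thus $\mathbf S_{\mathcal A}$ is nonrestrictive, in both the class and the global sense, if the system has a periodic tiling. It is restrictive in both senses if the system has no tiling. A decision procedure would contradict Lemma 3. ∎

**Corollary 13**

*(a) It is undecidable whether two given strategies identify the same collections.*

*(b) There are infinitely many nonrestrictive strategies no two of which are compatible.*

PROOF. (a) Take one of the two strategies to be always true, and apply Theorem 12.

(b) For $w\ge2$, let $\mathcal A_w$ consist of the $w\times w$ windows with exactly one $1$ in each row. The matrix with $\beta(a,b)=1$ exactly when $w$ divides $b$ is $\mathcal A_w$-legal. So $\mathbf S_{\mathcal A_w}$ is nonrestrictive by Theorem 9.

Suppose $\mathbf S_{\mathcal A_w}$ and $\mathbf S_{\mathcal A_{w'}}$ are compatible. By $(**)$, some matrix of side $ww'$ is legal for both. Each of its rows contains exactly $w'$ ones and also exactly $w$ ones, so $w=w'$. ∎

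Strategies obeyed by a common normal form are compatible. Part (b) therefore shows that no finite list of normal forms can play, for arbitrary strategies, the role that cutting and flooding play in Theorem 10.

**Remark:** Two cases are not settled here. The first is whether nonrestrictiveness is decidable for weak strategies that mention the target, when collections containing $N$ are admitted. The second is whether it is decidable for unguarded strategies that use neither $\cap$ nor $\cup$.

## 5 Acknowledgements

Several ingredients come from earlier work. The cutting simulation is a variant of the one in [JS98, Theorem 19], and the search for a least locking sequence follows Fulk [Ful90]. Altering a conjecture once it proves unreliable is the "poisoning" technique found in [BCMSW08, CK10, KP16]. Waiting for a machine to conjecture more than it has seen, and then withdrawing the larger language, goes back to [Ang80] and is used in [JS98, Theorem 9]. Organizing a diagonalization by the least missing number, with priorities, is adapted from the proofs that decisiveness is restrictive [BCMSW08, KP16]. Kapur [Kap94] studied the loss caused by combining particular strategies on families of recursive languages.
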